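\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf The attractors of the spherical Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the zero-temperature attractors of the spherical Hopfield model with $N$ neurons and $p$ Gaussian patterns. The energy consists of a pairwise Hebbian term, self-couplings included, and a Hebbian term of even degree $d\ge4$ and strength $u$. The load may be linear or superlinear, $cN\le p\le N^{d-4/3-\delta}$, with $p/(u^2N)$ tending to a positive limit. Below a sharp capacity, equal to $4u^2N/27$ for $d=4$, the energy has with high probability exactly $2p+2$ local minima. There is one for each pattern, one for its negative, and a single pair uncorrelated with all patterns. Above the capacity only this pair is left. For the gradient dynamics started from a randomly corrupted pattern, we prove that below the capacity there is a critical initial overlap. Better cues converge exponentially fast to the memory, and worse cues converge to the uncorrelated pair.
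\end{abstract}

\section{Introduction}

A theory of an associative memory should say how many patterns are stored, which other states are stable, and how good a cue must be for recall to succeed. For the Hopfield model \cite{H82} near saturation, most of what is believed about these questions rests on the replica method \cite{AGS87} and on simulations. The classical rigorous results bound the capacity and the basins from below \cite{N88,KP88}, and large families of spurious mixture states have been constructed \cite{G25}. Formulas for the free energy were obtained recently \cite{CCM26,ABC26}, but a free energy does not list the attractors or describe their basins.

Boll\'e, Nieuwenhuizen, P\'erez Castillo and Verbeiren \cite{BNPV03} proposed a spherical model in which retrieval is sustained by a quartic Hebbian term. Their replica calculation, with one condensed pattern, gives the zero-temperature capacity $4/27$. They also derived closed dynamical equations, found their stationary points under the assumption of equilibration, and integrated them numerically from a perfect cue.

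Here we answer all three questions for this model at zero temperature, with the self-couplings retained. Below the predicted capacity there are exactly $2p+2$ local minima, and above it there are exactly two. No mixture of patterns is stable, however many patterns it involves. Recall from a random cue has a sharp threshold in the initial overlap, and this holds for the limit $t\to\infty$ taken at finite $N$.

These results are not confined to linear load. If the strength of the quartic term grows with $N$, they hold up to $p=N^{8/3-\delta}$, and with a term of even degree $d$ they hold up to $p=N^{d-4/3-\delta}$. Networks with interactions of degree $d$ alone store of order $N^{d-1}$ patterns \cite{N88,KH16}. Thus, at the cost of a factor $N^{1/3+\delta}$, one obtains a dense Hebbian memory with a single pair of spurious states.

The closest landscape result that we know is that of Ge and Ma \cite{GM17}. For the quartic term alone they classify the local optima in a level set, and we borrow their separation of large and small overlaps. For Gaussian spherical spin glasses, a strong external field is known to trivialize the landscape \cite{F13,BCNS22}. Fyodorov and Le Doussal \cite{FLD14} found that the mean number of minima of the two-spin model responds to a field of strength $N^{-1/6}$. Our landscape is not Gaussian and has no field. Its crosstalk may be almost as large as $N^{-1/6}$, far more than the level spacing $N^{-2/3}$ of the quadratic part, so ordinary perturbation theory does not apply. We instead eliminate the eigenmodes scale by scale, and use rotation invariance to identify the effect of the eliminated modes.

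Related gradient flows have been studied for spiked matrices \cite{BM21} and, by dynamical mean-field theory, for spiked matrix--tensor models \cite{SKUZ19}. Our analysis rests on the observation that the macroscopic dynamics is a heat equation on a half-line with feedback at the boundary. The total positivity of Karlin and McGregor \cite{KM59} then gives a comparison principle, which we use in the spirit of the theory of monotone feedback systems \cite{AS04}.

Section 2 defines the model and states the results. Section 3 classifies the stable states, and section 4 treats the dynamics. Section 5 lists what remains open.

\section{The model and the results}

The patterns $\xi^1,\dots,\xi^p\in\R^N$ are independent centered Gaussian vectors with covariance $I/N$. A state is a unit vector $x\in\R^N$, its overlaps are $m_\mu(x)=\xi^\mu\cdot x$, and its energy per neuron is
\begin{equation}
H(x)=-\frac12\sum_{\mu=1}^p m_\mu(x)^2-\frac ud\sum_{\mu=1}^p m_\mu(x)^d ,
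\end{equation}
where $d\ge4$ is a fixed even integer. For $d=4$ this is the model of \cite{BNPV03} with $\sigma=\sqrt N x$ and $u_0=u$, except that we keep the terms $i=j$ of the pair interaction $J=\sum_\mu\xi^\mu\xi^{\mu T}$.

Put $\alpha=p/N$. We assume throughout that, as $N\to\infty$ and for some $\delta>0$,
\begin{equation}\label{A}
\alpha^{-1/2}\to\gamma\in[0,\infty),\qquad u/\sqrt\alpha\to\theta\in(0,\infty),\qquad p\le N^{d-1-\delta}.
\end{equation}
Linear load corresponds to $\gamma>0$ and superlinear load to $\gamma=0$. For the exact count we need the stronger bound
\begin{equation}\label{B}
p\le N^{d-4/3-\delta}.
\end{equation}

The retrieval overlap is governed by the equation
\begin{equation}\label{root}
\theta^2m^{2d-4}(1-m^2)=1 .
\end{equation}
Define $\theta_c$ by $\theta_c^{-2}=(d-2)^{d-2}/(d-1)^{d-1}$. For $\theta<\theta_c$ there is no root in $(0,1)$. For $\theta>\theta_c$ there are two, and they satisfy $m_-^2<(d-2)/(d-1)<m_+^2$. The capacity will therefore be $p=u^2N/\theta_c^2$, which is $4u^2N/27$ for $d=4$.

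We call a state \emph{stable} if the gradient of $H$ on the sphere vanishes there and the Hessian is positive semidefinite. Every local minimum is stable.

\begin{theorem}\label{T1}
Assume \eqref{A} and $\theta\ne\theta_c$. With probability tending to one the following hold.
\begin{enumerate}
\item[(i)] If $\theta>\theta_c$, then for every $\nu\le p$ there is a pair of nondegenerate local minima $\pm x^\nu$, the retrieval states. They satisfy $m_\mu(x^\nu)=m_+\delta_{\mu\nu}+o(1)$ uniformly in $\mu,\nu$.
\item[(ii)] Every other stable state, and every stable state if $\theta<\theta_c$, satisfies $\max_\mu|m_\mu|=o(1)$. We call these spin-glass states.
\item[(iii)] If \eqref{B} also holds, there are exactly two spin-glass states $\pm x^0$. They are local minima, and $x^0$ is within $o(1)$ of a top unit eigenvector of $J$.
\end{enumerate}
In particular, under \eqref{B} the energy has exactly $2p+2$ local minima if $\theta>\theta_c$, and exactly two if $\theta<\theta_c$.
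\end{theorem}

For recall we consider the zero-temperature dynamics on the sphere,
\begin{equation}\label{flow}
\dot x=-\alpha^{-1/2}\operatorname{grad}H(x),\qquad x(0)\propto m_0\,\xi^1+\sqrt{1-m_0^2}\;\zeta ,
\end{equation}
where $\zeta$ is an independent vector distributed like a pattern. The factor $\alpha^{-1/2}$ only sets the unit of time.

\begin{theorem}\label{T2}
Assume \eqref{A} and $\theta\ne\theta_c$. There is a number $m_c=m_c(d,\theta,\gamma)$, with $0<m_c<1$ if $\theta>\theta_c$ and $m_c=1$ if $\theta<\theta_c$, such that for each fixed $m_0\in[0,1)$ the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] If $m_0>m_c$, then $|x(t)-x^1|\le Ce^{-ct}$ for all $t\ge0$, with $C,c>0$ independent of $N$.
\item[(ii)] If $m_0<m_c$, then $x(t)$ converges as $t\to\infty$ to a spin-glass state. Under \eqref{B} the limit is $x^0$ or $-x^0$.
\end{enumerate}
\end{theorem}

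We now fix the notation for the proofs. Constants $C,c>0$ do not depend on $N$. We write $\theta$ both for $u/\sqrt\alpha$ and for its limit, since the estimates are locally uniform in this parameter. Let $\Xi$ be the $p\times N$ matrix of patterns, let $\Xi_L$ be the submatrix with rows in $L$, and put $n=\min(p,N)$. Let $\ell_1\ge\ell_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and unit eigenvectors of $J=\Xi^T\Xi$. Set
\[
W=\frac{J-(1+\alpha)I}{\sqrt\alpha},\qquad
P(x)=\sum_\mu m_\mu(x)^d-P_0|x|^d,\qquad P_0=\frac{(d-1)!!\,p}{N^{d/2}} .
\]
The eigenvalues of $W$ are denoted by $w_i$, and those of $A=w_1-W$ by $a_i=w_1-w_i$. On the sphere, $-H/\sqrt\alpha$ differs by a constant from
\begin{equation}
f(x)=\tfrac12\,x\cdot Wx+\tfrac\theta d P(x).
\end{equation}
We therefore study the maxima of $f$. Its spherical gradient is $\nabla f-\lambda x$, and its Hessian is $\nabla^2f-\lambda$ restricted to $x^\perp$, where $\lambda=\lambda(x)=x\cdot Wx+\theta P(x)$.

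Finally, we fix $\kappa\in(0,1/4)$ such that, for large $N$,
\begin{equation}\label{eps}
\sqrt{p/N^{d-1}}\,\log N\le\eps:=N^{-\kappa}.
\end{equation}
Under \eqref{B} we take $\kappa>1/6$.

\section{Stable states and retrieval properties}

\subsection{The crosstalk}

In our normalization the Marchenko--Pastur law is
\[
\rho_\gamma(dw)=\frac{\sqrt{(4-w^2)_+}}{2\pi(1+\gamma^2+\gamma w)}\,dw ,
\]
together with an atom of mass $1-\gamma^{-2}$ at $-\gamma-1/\gamma$ when $\gamma>1$. Thus $\rho_0$ is the semicircle law. For $\lambda=g+1/g$ with $0<g<1$,
\begin{equation}\label{st}
\int\frac{d\rho_0}{\lambda-w}=g,\qquad
\int\frac{d\rho_0}{(\lambda-w)^2}=\frac{g^2}{1-g^2},\qquad
\int\frac{d\rho_0}{(\lambda-w)^3}=\frac{g^3}{(1-g^2)^3}.
\end{equation}

We use the following known facts, all valid under \eqref{A}.
\begin{itemize}
\item With high probability $\|W\|\le C$, by the standard bounds on Gaussian singular values.
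\item The spectral distribution of $W$ tends to $\rho_\gamma$. For every $\eta>0$, with high probability $|w_i-\bar w_i|\le N^{\eta/2}i^{-1/3}N^{-2/3}$ for all $i\le n/2$, where the classical locations satisfy $2-\bar w_i\asymp(i/N)^{2/3}$ \cite[Theorems 2.4 and 2.10]{BEKYY14}.
\item The gap $a_2$, multiplied by a deterministic factor of order $N^{2/3}$, converges in law to an almost surely positive variable \cite[Theorem 1.4 and Proposition 3.5]{RRV11}.
\end{itemize}
Hence, with high probability, $N^{-2/3-\eta/3}\le a_2\le\eps$ and $a_i\ge c(i/N)^{2/3}$ for $i\ge N^\eta$. For every small fixed $\eta>0$ this gives
\begin{equation}\label{gaps}
w_1=2+o(1),\qquad a_i\ge N^{-\eta}(i/N)^{2/3}\quad(i\ge2),\qquad
\frac1N\sum_i\frac1{\eps+a_i}\le C .
\end{equation}

\begin{lemma}\label{L1}
With high probability, for all sets $L$ with $|L|\le4N^{1/4}$ and all $x\in\R^N$,
\begin{align}
\Big\|\Xi_L\,h(W)\,\Xi_L^T-\Big(\int h\,d\rho_0\Big)I\Big\|&=o(1),\label{iso}\\
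\sum_{\mu\in L}m_\mu(x)^2&\le C_0\big(x\cdot Ax+\eps|x|^2\big).\label{cost}
\end{align}
Here \eqref{iso} is uniform over any fixed compact family of continuous functions $h$ on an interval $[-C,2+c]$ containing the spectrum.
\end{lemma}

\begin{proof}
Write $\Xi=\sum_{i\le n}\sqrt{\ell_i}\,U_iv_i^T$. By invariance of $\Xi$ under left rotations, the $p\times n$ matrix $U$ with orthonormal columns $U_i$ is Haar distributed and independent of $J$. Condition on $J$, and allow $h$ to depend on it. For a fixed unit vector $a\in\R^p$, the variable $a\cdot\Xi h(W)\Xi^Ta$ has the law of $\sum_{i\le n}\ell_ih(w_i)Z_i^2/|Z|^2$, with $Z$ standard Gaussian in $\R^p$. Since $\ell_i\le C\alpha$, Bernstein's inequality, polarization and a union bound give
\[
\xi^\mu\cdot h(W)\xi^\nu=\frac{\delta_{\mu\nu}}p\tr Jh(W)+O\big(\|h(W)\|N^{-1/2}\log N\big)
\]
for all $\mu,\nu$. On an $L\times L$ block the error has operator norm $O(\|h(W)\|N^{-1/4}\log N)$.

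For fixed $h$ we have $p^{-1}\tr Jh(W)\to\int(1+\gamma^2+\gamma w)h\,d\rho_\gamma=\int h\,d\rho_0$. A finite net of the family then gives \eqref{iso}. For $h(W)=(\eps+A)^{-1}$ the trace term is bounded by \eqref{gaps}, and the error is $o(1)$ because $\kappa<1/4$. So $\|\Xi_L(\eps+A)^{-1/2}\|^2\le C_0$, which is \eqref{cost}.
\end{proof}

Put $\tau=N^{-1/8}$ and, for unit $x$, let $L(x)=\{\mu:|m_\mu(x)|>\tau\}$. Taking $h=1$ in \eqref{iso} gives $\|\Xi_L\|^2\le2$ whenever $|L|\le4N^{1/4}$. Applying this to subsets of $L(x)$ shows that $|L(x)|\le2N^{1/4}$.

\begin{lemma}\label{L2}
With high probability, for all unit vectors $x$ and with $L=L(x)$,
\begin{gather*}
P(x)=\sum_{\mu\in L}m_\mu^d+O(\eps),\qquad
\tfrac1d\nabla P(x)=\sum_{\mu\in L}m_\mu^{d-1}\xi^\mu+O(\eps),\\
\tfrac1d\nabla^2P(x)=(d-1)\sum_{\mu\in L}m_\mu^{d-2}\xi^\mu\xi^{\mu T}+O(\eps),\qquad
\sum_{\mu\notin L}m_\mu^{2d-2}=O(\eps^2).
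\end{gather*}
Vector and matrix errors are measured in the Euclidean and operator norms.
\end{lemma}

\begin{proof}
For $j\in\{d,2d-2\}$ let $\chi_j(m)=\min(|m|,\tau)^j$. Fix $x$. The bounds $\chi_j\le|m|^j$ and $\chi_j\le\tau^{j-2}m^2$ give
\[
\mathbb E\,\chi_j(m_\mu)^r\le C\,r!\,N^{-j}(C\tau^{j-2}/N)^{r-2},\qquad r\ge2 .
\]
By Bernstein's inequality, for any fixed $K$ and outside an event of probability $2e^{-KN\log N}$, the sum $\sum_\mu\chi_j(m_\mu)$ differs from its mean by at most
\[
C_K\Big(\sqrt{pN^{1-j}\log N}+\tau^{j-2}\log N\Big).
\]
This is $O(\eps)$ for $j=d$ and $O(\eps^2)$ for $j=2d-2$. The two means are $P_0+O(\eps)$ and $O(\eps^2)$. The sums are $Cp$-Lipschitz in $x$, so a net of mesh $N^{-d-1}$ makes the bounds uniform. The indices in $L(x)$ contribute at most $2\tau^{d-2}\le\eps$ to the sum with $j=d$. This proves the first and last claims.

Now let $x,v$ be unit vectors, $L'=L(x)\cup L(v)$ and $|t|\le1/2$. Put $y=(x+tv)/|x+tv|$. The sets $L'$ and $L(y)$ differ in at most $6N^{1/4}$ indices, and $|m_\mu(y)|\le3\tau$ for each of them. By the first claim, the polynomial
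\[
t\mapsto P(x+tv)-\sum_{\mu\in L'}m_\mu(x+tv)^d
\]
is $O(\eps)$ on $[-1/2,1/2]$. Its degree is at most $d$, so its coefficients are $O(\eps)$. Since $\|\Xi_{L'}\|^2\le2$, the indices in $L'\setminus L(x)$ contribute $O(\tau^{d-2})$ to the coefficients of $t$ and $t^2$. This proves the other two claims.
\end{proof}

From now on we work on the event where these estimates hold. In particular $\|\nabla^2f\|\le C$ on bounded sets.

\subsection{The retrieval states}

We prove parts (i) and (ii) of Theorem \ref{T1}. Fix $\bar m>0$ so small that $\theta C_0\bar m^{d-2}\le1/2$. By \eqref{cost}, for unit $x$,
\begin{equation}\label{half}
\max_\mu|m_\mu|\le\bar m\quad\Longrightarrow\quad\theta\sum_{\mu\in L(x)}m_\mu^d\le\tfrac12(x\cdot Ax+\eps).
\end{equation}

Let $x$ be stable and $L=L(x)$. Lemma \ref{L2} gives
\begin{gather}
(\lambda-W)x=\phi+O(\eps),\qquad\phi=\theta\sum_{\mu\in L}m_\mu^{d-1}\xi^\mu,\label{first}\\
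W-\lambda+(d-1)\theta\sum_{\mu\in L}m_\mu^{d-2}\xi^\mu\xi^{\mu T}\le C\eps\quad\text{on }x^\perp .\label{second}
\end{gather}
The sum in \eqref{second} is positive semidefinite. Hence $\lambda\ge w_2-C\eps\ge w_1-C'\eps$, and so
\[
x\cdot Ax\le\theta\sum_{\mu\in L}m_\mu^d+C\eps .
\]
If $\max|m_\mu|\le\bar m$, then \eqref{half} and \eqref{cost} imply
\begin{equation}\label{SG}
x\cdot Ax\le C\eps,\qquad\max_\mu m_\mu^2\le C\eps,\qquad|f(x)-w_1/2|\le C_1\eps .
\end{equation}
These are the spin-glass states.

Suppose instead that $\max|m_\mu|>\bar m$. We first show that $\lambda$ is separated from the spectrum. By \eqref{st} we can choose $c>0$ with $\theta^2\bar m^{2d-2}\int(2+2c-w)^{-2}d\rho_0>10$. Since $\lambda\ge w_1-o(1)$, the vector
\[
(\lambda+c-W)^{-1}\phi=x-c(\lambda+c-W)^{-1}x+o(1)
\]
has norm at most $3$. By \eqref{iso}, its squared norm is at least $\theta^2\bar m^{2d-2}\int(\lambda+c-w)^{-2}d\rho_0-o(1)$. Therefore $\lambda\ge2+c$.

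Write $\lambda=g+1/g$ with $0<g<1$, and $R=(\lambda-W)^{-1}$. Since $\lambda\le C$, the number $g$ is bounded away from $0$ and $1$. We have $x=R\phi+o(1)$. Applying $\Xi_L$ and using \eqref{iso}, we find
\[
\sum_{\mu\in L}m_\mu^2\,\big(1-g\theta m_\mu^{d-2}\big)^2=o(1).
\]
Call $\mu$ condensed if $g\theta m_\mu^{d-2}\ge1/2$. The other indices of $L$ have total weight $\sum m_\mu^2=o(1)$, so some index is condensed. Every condensed index satisfies $g\theta m_\mu^{d-2}=1+o(1)$.

If two indices $\mu,\nu$ were condensed, we could choose $v=R(s\xi^\mu+t\xi^\nu)\perp x$ with $s^2+t^2=1$. The quadratic form in \eqref{second} at $v$ would be at least $-g+(d-1)g-o(1)$, while $|v|\le C$. This is impossible.

So exactly one index $\nu$ is condensed. With $m=m_\nu$ we get $x=(m/g)R\xi^\nu+o(1)$. Taking norms and using \eqref{st},
\begin{equation}\label{fp}
m^2=1-g^2+o(1),\qquad g\theta m^{d-2}=1+o(1).
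\end{equation}
Thus $|m|$ solves \eqref{root} up to $o(1)$, which cannot happen if $\theta<\theta_c$. If $\theta>\theta_c$, put
\[
g_\pm=\sqrt{1-m_\pm^2},\qquad\lambda_\pm=g_\pm+1/g_\pm,\qquad
\hat x^\nu_\pm=\frac{(\lambda_\pm-W)^{-1}\xi^\nu}{|(\lambda_\pm-W)^{-1}\xi^\nu|}.
\]
We have shown that $x$ or $-x$ is within $o(1)$ of $\hat x_+^\nu$ or $\hat x_-^\nu$. Note that $(d-1)g_+^2<1<(d-1)g_-^2$.

It remains to examine these two points, and we drop the subscript $\pm$ for the moment. By \eqref{iso} and \eqref{st}, $m_\mu(\hat x^\nu)=m\delta_{\mu\nu}+o(1)$. By Lemma \ref{L2}, the spherical gradient at $\hat x^\nu$ is $o(1)$, and the Hessian is
\[
-R^{-1}+(d-1)g^{-1}\xi^\nu\xi^{\nu T}+o(1)\quad\text{on }(R\xi^\nu)^\perp .
\]
Moreover,
\[
\max_{v\perp R\xi^\nu}\frac{(\xi^\nu\cdot v)^2}{v\cdot R^{-1}v}
=\xi^\nu\cdot R\xi^\nu-\frac{(\xi^\nu\cdot R^2\xi^\nu)^2}{\xi^\nu\cdot R^3\xi^\nu}=g^3+o(1).
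\]
The Hessian is therefore at most $-c$ at $\hat x^\nu_+$, and it has an eigenvalue at least $c$ at $\hat x^\nu_-$.

Within distance $r$ of either point, all overlaps change by $O(r)$. Lemma \ref{L2} and $\|\Xi_L\|^2\le2$ show that the top eigenvalue of the Hessian changes by $O(r)+o(1)$. So there is no stable state near $\hat x^\nu_-$. On a geodesic ball of fixed radius about $\hat x_+^\nu$, the function $f$ is uniformly strongly concave. As the gradient at the center is $o(1)$, the ball contains exactly one critical point $x^\nu=\hat x^\nu_+ +o(1)$, and it is a nondegenerate maximum. This proves (i) and (ii). It also shows that a ball of fixed radius about $x^\nu$ is attracted to $x^\nu$ at a fixed exponential rate.

We record one more consequence of \eqref{half}. Where $\max|m_\mu|\le\bar m$, we have $f\le w_1/2-\frac14x\cdot Ax+C\eps$. By \eqref{cost}, $f\le1-\bar m^2/(4C_0)+o(1)$ where $\max|m_\mu|=\bar m$. Hence the open set
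\begin{equation}\label{trap}
\mathcal T=\Big\{x:\ \max_\mu|m_\mu|<\bar m,\quad f(x)>1-\frac{\bar m^2}{8C_0}\Big\}
\end{equation}
is invariant under \eqref{flow}. It contains $v_1$, by \eqref{cost} and Lemma \ref{L2}. The maximum of $f$ over its closure is attained inside it. So there is at least one pair of spin-glass local minima of $H$.

\subsection{The spin-glass states}

We now assume \eqref{B} and prove that this pair is the only one. Fix a small $\eta>0$ with $\kappa>1/6+4\eta$, and condition on $J$.

\paragraph{Isotropic coordinates.}
A critical point with $x\cdot Jx>0$ is a linear combination of patterns. So the spin-glass states lie in the range of $J$. On this range we use the coordinates $y_i=\sqrt{\ell_i/\ell_1}\;v_i\cdot x$, $i\le n$. Then
\[
(m_\mu)_\mu=\sqrt{\ell_1}\,Uy,\qquad x\cdot Ax=y\cdot By,\qquad|x|^2=|y|^2+\beta\,y\cdot By ,
\]
where $B$ is diagonal with entries $b_i=a_i\ell_1/\ell_i\ge a_i$, and $\beta=\sqrt\alpha/\ell_1$. The $b_i$ increase from $b_1=0$. We have $\beta\le C$ and, by \eqref{eps}, $P_0\beta\le\eps$. The purpose of these coordinates is that the polynomial
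\[
Q(y)=\sum_\mu\big(\sqrt{\ell_1}\,Uy\big)_\mu^d-P_0|y|^d
\]
has a rotation-invariant law given $J$.

Define the scales
\[
\sigma_j=\eps N^{-j\eta},\qquad\Gamma_{j+1}=N^\eta\sigma_j\qquad(j\ge0).
\]
Let $Y_0=\R^n$. For $j\ge1$ let $Y_j$ be spanned by the coordinate vectors $\e_i$ with $b_i\le\Gamma_j$, and let $k_j=\dim Y_j$. Let $j_*$ be the first $j\ge1$ with $k_j=1$. By \eqref{gaps}, $j_*$ is bounded. For $1\le j<j_*$, \eqref{gaps} also gives $(k_j/N)^{2/3}\le N^\eta\Gamma_j=N^{3\eta}\sigma_j$. Consequently
\begin{equation}\label{key}
\eps\sqrt{k_j/N}\le\eps N^{1/6}(k_j/N)^{2/3}\le N^{-\eta}\sigma_j .
\end{equation}
This is the step that requires $\kappa>1/6$.

We use the norm $\|y\|^2=\sum_i\max(1,b_i/\Gamma_1)\,y_i^2$, which is Euclidean on $Y_1$. With $Z_j=Y_j\cap Y_{j+1}^\perp$,
\begin{equation}\label{coer}
z\cdot Bz\ge\Gamma_{j+1}\|z\|^2\qquad(z\in Z_j).
\end{equation}
If $\|y\|=1$, the corresponding $x$ has $x\cdot Ax\le\Gamma_1$ and $|x|^2\le2$. By \eqref{cost}, the overlaps in $L(x/|x|)$ have $\sum m_\mu^2\le C\Gamma_1$. Now $\Gamma_1^2\le\eps$, $\Gamma_1^3\le\eps^2$ and $P_0(|x|^d-|y|^d)\le C\eps$. Lemma \ref{L2} and homogeneity therefore give, for all $y$,
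\begin{equation}\label{G}
|Q(y)|\le C\eps\|y\|^d,\qquad\sum_\mu\big(\sqrt{\ell_1}\,Uy\big)_\mu^{2d-2}\le C\eps^2\|y\|^{2d-2}.
\end{equation}
Let $\mathcal G$ be the set of matrices $U$ satisfying \eqref{G}. Its conditional probability tends to one in probability.

\paragraph{Level sets.}
Put $t=y\cdot By/|y|^2$ and $r=Q(y)/|y|^d$. Both are $o(1)$ on the cone $\mathcal K=\{y:\|y\|<2|y|\}$, which contains the spin-glass states by \eqref{SG}. We have $f(x/|x|)=w_1/2+\Psi(t,r)$, where
\[
\Psi(t,r)=-\frac t{2(1+\beta t)}+\frac\theta d\Big[\frac{r+P_0}{(1+\beta t)^{d/2}}-P_0\Big].
\]
Near the origin each derivative of $\Psi$ is bounded uniformly in $N$. Also $\Psi(0,0)=0$ and $\partial_t\Psi(0,0)\le-1/2$. So the equation $\Psi(t,r)=E$ has a solution $t=T(E,r)$ on a fixed neighborhood of the origin, with bounded derivatives and $T(0,0)=0$. For $|E|\le C_1\eps$ define on $\mathcal K$
\[
q_0(y)=|y|^2\,T\big(E,Q(y)/|y|^d\big),\qquad F_0(y)=q_0(y)-y\cdot By .
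\]
Then $F_0$ is a smooth positive multiple of $f(x/|x|)-w_1/2-E$.

Call $y\ne0$ a \emph{contact point} of a function $F$ if $F(y)=0$, $\nabla F(y)=0$ and $\nabla^2F(y)\le0$. A spin-glass state at level $f=w_1/2+E$ gives a contact point of $F_0$.

We eliminate the modes one scale at a time. For $0\ne y\in Y_{j+1}$ put
\begin{equation}\label{rec}
q_{j+1}(y)=\max_{z\in Z_j,\ \|z\|\le|y|}\big[q_j(y+z)-z\cdot Bz\big],\qquad F_{j+1}(y)=q_{j+1}(y)-y\cdot By .
\end{equation}
These functions are defined for every $U\in\mathcal G$. They are even and homogeneous of degree two. The next lemma says that they become more nearly radial at each step.

\begin{lemma}\label{L3}
With high probability there are numbers $c_j(E)$ such that $|q_j(y)-c_j(E)|\le\sigma_j$ for all $1\le j<j_*$, all $|E|\le C_1\eps$ and all unit $y\in Y_j$.
\end{lemma}

\begin{proof}
Let $O$ be a rotation of $Y_j$, extended by the identity. It preserves both norms and fixes the variables eliminated so far. Hence $U\mapsto UO$ preserves $\mathcal G$, and $q_j(y;UO)=q_j(Oy;U)$. The median $c_j(E)$ of $q_j(y)$, conditional on $\mathcal G$, is therefore the same for all unit $y\in Y_j$.

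Let $U,U'\in\mathcal G$. By the second bound in \eqref{G} and the Cauchy--Schwarz inequality,
\[
|Q(y;U)-Q(y;U')|\le C\eps\sqrt{\ell_1}\,\|U-U'\|_{\rm HS}\,\|y\|^d .
\]
So, at unit vectors, $q_0$ is Lipschitz on $\mathcal G$ with constant $C\eps\sqrt{p/N}$. Each step \eqref{rec} at most doubles this constant.

Nothing depends on the signs of the rows of $U$, so we may regard $U$ as the first $n$ columns of a Haar element of $SO(p)$. On this group, the points at Hilbert--Schmidt distance more than $s$ from a set of measure at least $1/4$ have measure at most $Ce^{-cps^2}$ \cite[Chapter 5]{M19}. Apply this to the subsets of $\mathcal G$ where $q_j(y)\le c_j$ and where $q_j(y)\ge c_j$. Using \eqref{key}, we get
\[
\mathbb P\big(\mathcal G,\ |q_j(y)-c_j|>\sigma_j/2\ \big|\ J\big)\le Ce^{-cN\sigma_j^2/\eps^2}\le Ce^{-ck_jN^{2\eta}} .
\]
Both $q_j$ and $c_j$ are $C$-Lipschitz in $E$. Applying the equivariance to plane rotations shows that $q_j$ is $N^C$-Lipschitz on the unit sphere of $Y_j$. A union bound over a net of $e^{Ck_j\log N}$ pairs $(y,E)$ completes the proof.
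\end{proof}

The rest of the argument is deterministic.

\begin{lemma}\label{L4}
Suppose that $U\in\mathcal G$ and that the conclusion of Lemma \ref{L3} holds. If $|E|\le C_1\eps$ and $F_0$ has a contact point $y^*\in\mathcal K$, then every $y\in\mathcal K$ with $F_0(y)\ge0$ is a multiple of $y^*$. Moreover $y^*/|y^*|=\pm\e_1+o(1)$.
\end{lemma}

\begin{proof}
Let $\Pi_j$ be the orthogonal projection onto $Y_j$. We show by induction that $\Pi_jy^*$ is a contact point of $F_j$ for $j\le j_*$, and that for $j<j_*$
\begin{equation}\label{ind}
\|D^lq_j(y)\|\le C_l\,N^{\eta/2}\sigma_j\qquad(l\ge0,\ |y|=1).
\end{equation}
Derivatives are measured as multilinear forms in the norm $\|\cdot\|$. For $j=0$, \eqref{G} and polarization show that all derivatives of the polynomial $Q$ are $O(\eps)$ on $\|y\|\le2$. The chain rule then gives \eqref{ind}.

Assume the claims for some $j<j_*$. By \eqref{coer} and \eqref{ind}, the function maximized in \eqref{rec} is strictly concave in $z$. Its critical point equation is
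\[
z=\tfrac12B^{-1}\nabla_zq_j(y+z).
\]
For $|y|$ of order one, the right side and each of its derivatives are $O(N^{\eta/2}\sigma_j/\Gamma_{j+1})=O(N^{-\eta/2})$. So the maximizer $z(y)$ is the unique fixed point of a contraction and lies in the interior of the ball. By implicit differentiation, each derivative of $z(y)$ is bounded. Since $\nabla q_{j+1}(y)=\Pi_{j+1}\nabla q_j(y+z(y))$, we obtain the preliminary bound
\begin{equation}\label{pre}
\|D^lq_{j+1}(y)\|\le C_lN^{\eta/2}\sigma_j=C_lN^{3\eta/2}\sigma_{j+1}\qquad(l\ge0,\ |y|=1).
\end{equation}

Next let $F_j(y+z)\ge0$, where $y\in Y_{j+1}$ and $z\in Z_j$. Then $z\cdot Bz\le q_j(y+z)$, so \eqref{coer} and \eqref{ind} give $\|z\|=o(|y|)$. It follows that
\begin{equation}\label{up}
F_j(y+z)\le F_{j+1}(y),\qquad\text{with equality only if }z=z(y).
\end{equation}
For the contact point $\Pi_jy^*$ the gradient vanishes, so $z=z(y)$. Since $F_{j+1}(y)=F_j(y+z(y))$, the point $\Pi_{j+1}y^*$ is a contact point of $F_{j+1}$.

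If $j+1<j_*$, we must improve \eqref{pre} to \eqref{ind}. Put $\tilde q=q_{j+1}-c_{j+1}|y|^2$. On the unit sphere of $Y_{j+1}$ we have $|\tilde q|\le\sigma_{j+1}$ by Lemma \ref{L3}. In particular $|c_{j+1}|\le CN^{3\eta/2}\sigma_{j+1}$, so $\tilde q$ also satisfies \eqref{pre}. For unit $y,v\in Y_{j+1}$ let $\varphi(s)=\tilde q(y+sv)$ on $|s|\le1/2$. The Landau--Kolmogorov inequality gives
\[
\|\varphi^{(l)}\|_\infty\le C_l\Big(\|\varphi\|_\infty+\|\varphi\|_\infty^{2/3}\|\varphi^{(3l)}\|_\infty^{1/3}\Big)\le C_l'N^{\eta/2}\sigma_{j+1}.
\]
By polarization the same bound holds for $D^l\tilde q$, with constants independent of the dimension.

The contact point now controls $c_{j+1}$. There $F_{j+1}=0$, and since $B\ge0$ this gives $c_{j+1}\ge-\sigma_{j+1}$. Also $\partial_1^2F_{j+1}\le0$, and since $b_1=0$ this gives $c_{j+1}\le CN^{\eta/2}\sigma_{j+1}$. So \eqref{ind} holds for $j+1$, and the induction is complete.

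The function $F_{j_*}$ is even and homogeneous on the line $\R\e_1$, and it has a contact point. Hence it vanishes identically. If $F_0(y)\ge0$, then \eqref{up} gives
\[
0\le F_0(y)\le F_1(\Pi_1y)\le\dots\le F_{j_*}(\Pi_{j_*}y)=0 .
\]
Equality holds at each step, so $y$ is recovered from its first coordinate by the maps $z(\cdot)$. These maps are odd and homogeneous of degree one, and $\|z(y)\|=o(|y|)$. Both claims follow.
\end{proof}

Let $x,x'$ be spin-glass states with $f(x)\le f(x')$. Lemma \ref{L4}, applied with $E=f(x)-w_1/2$, gives $x'=\pm x$ and $x=\pm v_1+o(1)$. Together with the existence shown after \eqref{trap}, this proves (iii) and completes the proof of Theorem \ref{T1}. \qed

\medskip
The classification also identifies the ground states. By \eqref{fp},
\[
f(x^\nu)=\frac{1+(d-1)g_+^2}{d\,g_+}+o(1),
\]
whereas $f=1+o(1)$ at a spin-glass state. The global minimum of $H$ is therefore a retrieval state if $g_+<1/(d-1)$, and a spin-glass state if $g_+>1/(d-1)$. For $d=4$ the change occurs at $\alpha=64u^2/729$.

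\section{Macroscopic dynamics}

\subsection{Reduction to a half-line}

Let $\Delta$ be the adjacency operator of the half-line $\{0,1,2,\dots\}$. Its spectral measure at the boundary vector $\e_0$ is $\rho_0$. On $\ell^2\oplus L^2(\rho_\gamma)$ let $\mathbf W$ act as $\Delta$ on the first summand and as multiplication by $w$ on the second. The macroscopic dynamics is
\begin{equation}\label{lim}
\dot X=(\mathbf W-\lambda)X+\theta m^{d-1}\e_0,\qquad X(0)=m_0\e_0\oplus\sqrt{1-m_0^2},
\end{equation}
where $m=\langle\e_0,X\rangle$ and $\lambda=\langle X,\mathbf WX\rangle+\theta m^d$. This is gradient ascent on the unit sphere for $f_\infty(X)=\frac12\langle X,\mathbf WX\rangle+\frac\theta dm^d$.

To relate it to \eqref{flow}, define functions of $w$ by
\[
\partial_th_t=(w-\lambda(t))h_t+\theta m(t)^{d-1},\qquad
\partial_t\tilde h_t=(w-\lambda(t))\tilde h_t,
\]
with $h_0=m_0$ and $\tilde h_0=\sqrt{1-m_0^2}$. Then $X(t)=h_t(\Delta)\e_0\oplus\tilde h_t$. Put $\tilde x(t)=h_t(W)\xi^1+\tilde h_t(W)\zeta$.

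Since $\zeta$ is independent of the patterns, $\zeta\cdot h(W)\zeta\to\int h\,d\rho_\gamma$ and $\max_\mu|\xi^\mu\cdot h(W)\zeta|\to0$ in probability, uniformly over compact families of $h$. Together with \eqref{iso} this gives, on bounded time intervals,
\[
|\tilde x|\to1,\qquad\max_\mu|m_\mu(\tilde x)-m(t)\delta_{\mu1}|\to0,\qquad\tilde x\cdot W\tilde x\to\langle X,\mathbf WX\rangle .
\]
By Lemma \ref{L2}, $\tilde x$ solves $\dot x=\nabla f-\lambda(x)x$ up to an error $o(1)$, and this vector field is $C$-Lipschitz on bounded sets. Gronwall's inequality gives $|x(t)-\tilde x(t)|\to0$. Thus, for each fixed $t$, in probability,
\begin{equation}\label{fin}
\max_\mu|m_\mu(x(t))-m(t)\delta_{\mu1}|\to0,\qquad f(x(t))\to f_\infty(X(t)).
\end{equation}
If $\theta>\theta_c$, the same computation gives
\begin{equation}\label{fin2}
|x(t)-x^1|\to|X(t)-X_+|,\qquad X_\pm=\frac{m_\pm}{g_\pm}(\lambda_\pm-\Delta)^{-1}\e_0\oplus0 .
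\end{equation}

We next remove the normalization from \eqref{lim}. Write $\Delta_V=\Delta+V\e_0\e_0^T$. Given a continuous function $V(t)\ge0$ and a number $b>0$, let
\begin{equation}\label{lin}
\dot y=\Delta_{V(t)}\,y,\qquad y(0)=\e_0,\qquad
M_b[V](t)=\frac{y_0(t)^2}{|y(t)|^2+bK(t)},
\end{equation}
where $K(t)=\int e^{2tw}d\rho_\gamma$. The coordinates of $y$ are nonnegative and $y_0>0$. For $0<m_0<1$, multiplying $X$ by $\exp\int_0^t\lambda$ shows that
\begin{equation}\label{loop}
m^2=M_b[V],\qquad V=\theta m^{d-2},\qquad b=m_0^{-2}-1 .
\end{equation}
For constant $V>1$, the spectrum of $\Delta_V$ above $2$ consists of the simple eigenvalue $V+1/V$. Its unit eigenvector is $\psi_i=\sqrt{1-V^{-2}}\;V^{-i}$.

\begin{lemma}\label{L5}
Let $0\le m_0<1$ and $\theta\ne\theta_c$. Either $X(t)\to X_+$, or $X(t)\to X_-$, or $m(t)\to0$ and $f_\infty(X(t))\to1$. If $\theta<\theta_c$, only the last case occurs.
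\end{lemma}

\begin{proof}
The function $f_\infty(X(t))$ increases and is bounded, so $\int|\dot X|^2<\infty$. As $\dot X$ is uniformly continuous, $\dot X\to0$.

Suppose that $(m,\lambda)\to(m_*,\lambda_*)$ along a sequence of times tending to infinity, with $m_*>0$. A weak limit of the $\ell^2$ part of $X$ is a nonnegative eigenvector of $\Delta_{V_*}$, where $V_*=\theta m_*^{d-2}$, with eigenvalue $\lambda_*$ and boundary value $m_*$. Solving the recursion shows that it equals $(m_*g^i)_i$, with $g=1/V_*<1$ and $\lambda_*=g+1/g>2$. Hence $X=(\lambda-\mathbf W)^{-1}(\theta m^{d-1}\e_0-\dot X)$ converges in norm along the sequence. The limit has norm one, so $m_*^2=1-g^2$, and $m_*$ solves \eqref{root}.

The set of limit points of $m(t)$ is connected and finite, so $m(t)$ converges. Then $\lambda=2f_\infty+(1-2/d)\theta m^d$ converges too. If the limit of $m$ is $m_\pm$, we have just shown that $X\to X_\pm$. If it is zero, we use $\exp(2\int_0^t\lambda)\ge(1-m_0^2)K(t)=e^{4t+o(t)}$. This gives $\lim\lambda\ge2$, and since $\mathbf W\le2$ we get $f_\infty\to1$.
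\end{proof}

\subsection{Comparison of cues}

\begin{lemma}\label{L6}
The response $\mathcal R_V(t,s)=\delta\log M_b[V](t)/\delta V(s)$ is nonnegative for $s\le t$. Consequently, if $0<m_0'<m_0<1$, then $m'(t)<m(t)$ for all $t$.
\end{lemma}

\begin{proof}
Let $\phi$ solve the linear equation in \eqref{lin} from time $s$, with $\phi(s)=y_0(s)\e_0$. By Duhamel's formula,
\begin{equation}\label{resp}
\mathcal R_V(t,s)=2\Big[\frac{\phi_0}{y_0}-\frac{\langle\phi,y\rangle}{|y|^2+bK}\Big](t).
\end{equation}
For $0\le i<k$ the minors $D_{ik}=\phi_iy_k-\phi_ky_i$ satisfy
\[
\dot D_{ik}=D_{i-1,k}+D_{i+1,k}+D_{i,k-1}+D_{i,k+1}+V\delta_{i0}D_{ik},\qquad D_{ii}=D_{-1,k}=0 .
\]
The generator is bounded and has nonnegative entries, and the minors are nonnegative at time $s$. So they stay nonnegative. In particular $\phi_k\le(\phi_0/y_0)y_k$ for all $k$, which gives $\mathcal R_V\ge0$.

Interpolating linearly between two potentials, we see that $V\ge V'$ on $[0,t]$ implies $M_b[V](t)\ge M_b[V'](t)$. Now let $m_0'<m_0$, so that $b'>b$. At a first time with $m=m'$, \eqref{loop} would give
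\[
m^2=M_b[V]\ge M_b[V']>M_{b'}[V']=m'^2,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{L7}
If $\theta>\theta_c$, there is $m_c\in(0,1)$ such that $m(t)\to m_+$ for $m_c<m_0<1$, and $m(t)\to0$ for $0\le m_0<m_c$.
\end{lemma}

\begin{proof}
By Lemmas \ref{L5} and \ref{L6}, $\lim m(t)$ is a nondecreasing function of $m_0$ with values in $\{0,m_-,m_+\}$. It suffices to prove three facts.

\emph{Cues close to the pattern lead to $m_+$.} Fix $m_*\in(m_-,m_+)$, and put $V_*=\theta m_*^{d-2}$ and $\omega=1-V_*^{-2}$. The left side of \eqref{root} exceeds one at $m_*$, which means that $\omega>m_*^2$. For the constant potential $V_*$, let $\lambda_*=V_*+1/V_*$. By the spectral theorem, $\varphi(t)=e^{-\lambda_*t}y_0(t)$ decreases to $\omega$, and $|y(t)|^2=y_0(2t)$. Since $K(t)\le e^{2\lambda_*t}$,
\[
M_b[V_*](t)\ge\frac{\varphi(t)^2}{\varphi(2t)+b}\ge\frac{\varphi(t)^2}{\varphi(t)+b}\ge\frac{\omega^2}{\omega+b}.
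\]
This exceeds $m_*^2$ when $b$ is small. By Lemma \ref{L6} and \eqref{loop}, there can then be no first time with $m(t)=m_*$. So $m(t)\to m_+$.

\emph{Small cues lead to $0$.} For $v\in\ell^2$ we have $\langle v,(2-\Delta)v\rangle=v_0^2+\sum_i(v_i-v_{i+1})^2$. Hence $f_\infty\le1-m^2/2+\theta m^d/d$. Choose $m_1\in(0,m_-)$ at which the right side has a value $f_1<1$. For $m_0=0$ we have $m\equiv0$ and $f_\infty\to1$. By continuity, for small $m_0$ there is a time at which $m<m_1$ and $f_\infty>f_1$. Afterwards $m$ cannot reach $m_1$, so $m(t)\to0$.

\emph{At most one cue leads to $m_-$.} Put $V_-=\theta m_-^{d-2}=1/g_-$, and let $\psi$ be the top eigenvector of $\Delta_{V_-}$. First consider \eqref{lin} with any potential $V(t)\to V_-$. Write $y=a\psi+y^\perp$ with $y^\perp\perp\psi$. Positivity gives $0<y_0\le a/\psi_0$. Therefore
\[
\dot a=(\lambda_-+o(1))\,a,\qquad\frac d{dt}|y^\perp|\le2|y^\perp|+o(1)\,a\qquad(t\to\infty).
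\]
Since $\lambda_->2$, we get $|y^\perp|/a\to0$ and $K/a^2\to0$. Inserting this in \eqref{resp}, for each fixed $s\ge0$,
\[
\mathcal R_V(t,t-s)\to\mathcal R(s):=2\big[\langle\e_0,e^{s(\Delta_{V_-}-\lambda_-)}\e_0\rangle-\psi_0^2\big].
\]
First-order perturbation theory for $\psi$ identifies the integral of this kernel:
\[
\int_0^\infty\mathcal R(s)\,ds=\frac d{dV}\log(1-V^{-2})\Big|_{V_-}=\frac{2g_-^3}{1-g_-^2}.
\]

Suppose now that two cues $m_0'<m_0$ both lead to $m_-$, with potentials $V'<V$. The function $S(t)=\log(V(t)/V'(t))$ is positive and tends to zero, and $V-V'=(V_-+o(1))S$. Put $V_r=(1-r)V'+rV$. From \eqref{loop} and $b<b'$,
\[
S(t)\ge\frac{d-2}2\int_0^1\!\!\int_0^t\mathcal R_{V_r}(t,t-s)\,(V-V')(t-s)\,ds\,dr .
\]
The integrand is nonnegative, and
\[
\frac{d-2}2\,V_-\int_0^\infty\mathcal R(s)\,ds=\frac{(d-2)g_-^2}{1-g_-^2}>1
\]
because $(d-1)g_-^2>1$. Restrict the integral to a long fixed interval $[0,s_0]$ and apply Fatou's lemma. We find $c>0$ and $t_0$ such that
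\[
S(t)\ge(1+c)\min_{[t-s_0,t]}S\qquad(t\ge t_0).
\]
But a positive continuous function that tends to zero equals its running minimum at arbitrarily late times. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If $m_0>m_c$, then $X(t)\to X_+$. By \eqref{fin2}, at a sufficiently large fixed time $x(t)$ lies with high probability in the attracting ball about $x^1$ found in section 3.2. This gives (i).

If $m_0<m_c$, then $m(t)\to0$ and $f_\infty\to1$. By \eqref{fin}, at a sufficiently large fixed time $x(t)$ lies with high probability in the set $\mathcal T$ of \eqref{trap}, which it never leaves.

We finish with two standard facts about an analytic gradient flow on a compact manifold. Every trajectory converges to a critical point \cite{L84}. The initial points whose limit has a strictly unstable direction form a null set, by the center-stable manifold argument of \cite{LPP19} applied to the time-one map. Given the patterns, $x(0)$ has a density on the sphere because $m_0<1$. So its limit is almost surely stable. The limit has $\max|m_\mu|\le\bar m$, and by \eqref{SG} it is a spin-glass state.
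\end{proof}

\section{Conclusions}

We have obtained the full list of attractors of the spherical Hopfield model at zero temperature, for Gaussian patterns and loads from order $N$ up to $N^{d-4/3-\delta}$. With self-couplings retained, the capacity $4/27$ found in \cite{BNPV03} is exact, and all the patterns are lost at the same load to leading order. That at most one pattern condenses is here a consequence of stability, rather than an ansatz. The static and dynamic capacities coincide. A random cue below the critical overlap does not recall a wrong pattern: it ends in one of two fixed states, so a failed recall can be recognized.

Several questions remain. The critical cases $\theta=\theta_c$ and $m_0=m_c$ are not covered, and neither is positive temperature. The exact count uses rotation invariance, so binary patterns or the removal of self-couplings would need a further argument. Between $N^{d-4/3}$ and $N^{d-1-\delta}$ the capacity and the basin threshold are still given by our theorems, but we have not counted the spin-glass states. The scale $N^{-1/6}$ found in \cite{FLD14} suggests that they begin to multiply at $p\approx N^{d-4/3}$. We have not proved this.

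\begin{thebibliography}{99}
\bibitem{H82} J.J. Hopfield, Proc. Natl. Acad. Sci. USA {\bf 79} (1982) 2554.
\bibitem{AGS87} D.J. Amit, H. Gutfreund and H. Sompolinsky, Ann. Phys. {\bf 173} (1987) 30.
\bibitem{N88} C.M. Newman, Neural Networks {\bf 1} (1988) 223.
\bibitem{KP88} J. Koml\'os and R. Paturi, Neural Networks {\bf 1} (1988) 239.
\bibitem{G25} V. Gayrard, \emph{Mixed memories in Hopfield networks}, arXiv:2504.04879.
\bibitem{CCM26} F. Camilli, P. Contucci and E. Mingione, \emph{The solution of the Hopfield model with Gaussian patterns}, arXiv:2610.32618.
\bibitem{ABC26} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306.
\bibitem{BNPV03} D. Boll\'e, Th.M. Nieuwenhuizen, I. P\'erez Castillo and T. Verbeiren, \emph{A spherical Hopfield model}, arXiv:cond-mat/0305316.
\bibitem{KH16} D. Krotov and J.J. Hopfield, \emph{Dense associative memory for pattern recognition}, Adv. Neural Inf. Process. Syst. {\bf 29} (2016).
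\bibitem{GM17} R. Ge and T. Ma, \emph{On the optimization landscape of tensor decompositions}, arXiv:1706.05598.
\bibitem{F13} Y.V. Fyodorov, \emph{High-dimensional random fields and random matrix theory}, arXiv:1307.2379.
\bibitem{BCNS22} D. Belius, J. \v{C}ern\'y, S. Nakajima and M. Schmidt, \emph{Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field}, arXiv:2104.06345.
\bibitem{FLD14} Y.V. Fyodorov and P. Le Doussal, \emph{Topology trivialization and large deviations for the minimum in the simplest random optimization}, arXiv:1304.0024.
\bibitem{BM21} A. Bodin and N. Macris, \emph{Rank-one matrix estimation: analytic time evolution of gradient descent dynamics}, arXiv:2105.12257.
\bibitem{SKUZ19} S. Sarao Mannelli, F. Krzakala, P. Urbani and L. Zdeborov\'a, \emph{Passed \& spurious: descent algorithms and local minima in spiked matrix-tensor models}, arXiv:1902.00139.
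\bibitem{KM59} S. Karlin and J. McGregor, \emph{Coincidence probabilities}, Pacific J. Math. {\bf 9} (1959) 1141.
\bibitem{AS04} D. Angeli and E.D. Sontag, \emph{Multi-stability in monotone input/output systems}, Systems Control Lett. {\bf 51} (2004) 185.
\bibitem{BEKYY14} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin, \emph{Isotropic local laws for sample covariance and generalized Wigner matrices}, Electron. J. Probab. {\bf 19} (2014), arXiv:1308.5729.
\bibitem{RRV11} J.A. Ram\'{\i}rez, B. Rider and B. Vir\'ag, \emph{Beta ensembles, stochastic Airy spectrum, and a diffusion}, J. Amer. Math. Soc. {\bf 24} (2011) 919, arXiv:math/0607331.
\bibitem{M19} E. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press (2019).
\bibitem{L84} S. {\L}ojasiewicz, \emph{Sur les trajectoires du gradient d'une fonction analytique}, Seminari di Geometria 1982--1983, Bologna (1984) 115.
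\bibitem{LPP19} J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan and B. Recht, \emph{First-order methods almost always avoid strict saddle points}, Math. Program. {\bf 176} (2019) 311.
\end{thebibliography}

\end{document}
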